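\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{$\quad\square$\medskip}

\title{Sparse Tensegrity Models and Smooth Shape Control\\ of Vehicle Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many links a formation of $N$ vehicles needs when its control law, made of reciprocal spring-like forces and damping, must depend smoothly on the desired shape. A shape consists of $N\geq d+2$ distinct points that affinely span $\R^d$, $d\geq2$, taken up to rigid motion and reflection. In the plane we construct a smooth map from shapes to tensegrity structures with at most $4N-9$ edges, under which the desired shape is locally exponentially stable and attracts almost every initial state. If only local exponential stability is required, $3N-6$ edges suffice, and every continuously differentiable design uses at least $3N-6-6\log_2N$ edges at some shape. In three dimensions the optimal number for local exponential stability is $5N-O(\log N)$. In dimension $d$, fewer than $(2d-1)N$ edges suffice for local exponential stability, the coefficient $2d-1$ cannot be lowered, and $O(d^3N)$ edges suffice for almost global convergence. The same edges carry the forces needed to change shape exactly in any prescribed time.
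\end{abstract}

\section{Introduction}

A group of vehicles that serves as a sensor array must be able to alter its geometry as the sensing task evolves. This places two demands on a shape control law. The law should vary smoothly with the desired shape, so that the target can be moved without jumps in the control forces. It should also couple few pairs of vehicles at a time, since every coupled pair has to maintain a sensing link. In this paper we determine how far these two demands can be met together.

Tensegrity structures are a natural source of such laws. Vehicles play the role of nodes, and each cable or strut prescribes equal and opposite forces along the line through two vehicles. Connelly's energy method \cite{Con} relates the stability of the structure to a positive semi-definite stress matrix. Building on it, Nabet and Leonard \cite{NL} gave a smooth map from non-collinear planar shapes to tensegrities and proved local exponential stability of the desired shape. Their structures are dense. In fact their spring constant $\pi\omega_{ij}/\arctan\omega_{ij}$ tends to $\pi$ as the stress $\omega_{ij}$ tends to zero, so the smooth form of their law has a spring on all $N(N-1)/2$ pairs. They left open a systematic reduction of the number of edges, global stability, and the extension to three dimensions.

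Later work has produced sparse structures for one shape at a time. Kelly and Micheletti \cite{KM} construct universally rigid frameworks with $2N-2$ edges in the plane and $3N-5$ in space, the least possible for generic shapes. Stress matrices on sparse graphs are constructed in \cite{ATY,YCFC}, and by convex optimization in \cite{LLR}. They underlie affine formation control, in which the remaining affine freedom is removed by leaders or further constraints \cite{Lin,Zhao}. These methods do not provide a law that is smooth over all shapes. Zelazo et al.\ \cite{Zel} use state-dependent edge weights to maintain rigidity during a motion, which is a different aim from bounding the number of edges. Almost global convergence is known for the edge lengths of triangulated formations \cite{CBB}, for complete graphs with virtual coordinates \cite{Park}, and for planar trees whose vehicles have internal states and exchange messages \cite{ZWG}. We keep to the class of laws in \cite{NL}, which use neither internal states nor messages, and our lower bounds refer to this class.

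We treat all shapes of $N\geq d+2$ distinct points that affinely span $\R^d$, where $d\geq 2$, and we identify a shape with its mirror image. We give two smooth maps. The first yields a positive semi-definite stress matrix of maximal rank, as in \cite{NL}, with at most $4N-9$ edges in the plane, $11N-39$ in space and $O(d^3N)$ in general. Under this map the desired shape is locally exponentially stable and attracts almost every initial state. The second map uses unstressed springs and gives local exponential stability with at most $3N-6$ edges in the plane, $5N-14$ in space and fewer than $(2d-1)N$ in general.

We then show that the coefficient $2d-1$ is optimal among all continuously differentiable, locally exponentially stabilizing designs, stressed or not. In every dimension our second count is within $\binom d2$ of the optimum for infinitely many $N$. For $d=2,3$ it is within $O(\log N)$ for all $N$. A single shape can be stabilized with fewer than $dN$ edges, so smoothness has a definite price, which in the plane is asymptotically one more link per vehicle. The obstruction is topological: a sparse planar design produces an immersion of a real projective space in low codimension. A connection of this kind was found for a different robotics problem, motion planning, by Farber, Tabachnikov and Yuzvinsky \cite{FTY}.

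Section~\ref{sec:models} sets up the model and constructs the two maps. Stability is the subject of Section~\ref{sec:stab} and the lower bounds are the subject of Section~\ref{sec:lower}. Section~\ref{sec:change} applies the maps to reconfiguration, and Section~\ref{sec:final} lists what remains open.

\section{Tensegrity Models and Sparse Maps from Shape to Tensegrity}\label{sec:models}

\subsection{Shapes, designs and the force model}

Fix $d\geq2$, $N\geq d+2$ and a damping coefficient $\nu>0$. A \emph{placement} is an $N\times d$ matrix $Q$ whose rows are the positions $q_i$ of the nodes. Let $X$ be the set of placements $P$ whose rows $p_i$ are distinct and affinely span $\R^d$. The \emph{shape} of $P\in X$ is
\[
[P]=\{PO+\one t^T:\ O\in O(d),\ t\in\R^d\},\qquad \one=(1,\ldots,1)^T .
\]
We write $r_{ij}=\|q_i-q_j\|$ for the actual distances and $r^e_{ij}=\|p_i-p_j\|$ for the desired ones. A function of the shape is the same thing as a function of the desired distances.

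The vehicles are unit point masses governed by
\begin{equation}\label{eom}
\ddot q_i=-\nu\dot q_i-\sum_{j\neq i}s_{ij}(r_{ij},P)(q_i-q_j),\qquad i=1,\ldots,N .
\end{equation}
A \emph{design} is a family of $C^1$ functions $s_{ij}=s_{ji}:(0,\infty)\times X\to\R$ that depend on $P$ only through $[P]$. The pair $ij$ is an \emph{edge at $P$} if $s_{ij}(\cdot,P)$ is not identically zero. The design is \emph{stabilizing} if, for every $P\in X$, the set $[P]\times\{0\}$ consists of equilibria of (\ref{eom}) and is locally exponentially stable. We define $m_d(N)$ to be the least $m$ such that some stabilizing design has at most $m$ edges at every $P$.

In \cite{NL} mirror images count as different shapes. However, a law (\ref{eom}) that stabilizes a placement also stabilizes its mirror image. The map of \cite{NL}, with equal nonzero eigenvalues chosen for the stress matrix, is a stabilizing design in our sense. Designs that treat mirror images differently are considered in Theorem~\ref{thm:nosym}.

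A \emph{flex} of a graph $G$ at $P$ is an $N\times d$ matrix $U$, with rows $u_i$, such that
\begin{equation}\label{flex}
(p_i-p_j)\cdot(u_i-u_j)=0\qquad\mbox{for all edges } ij \mbox{ of } G.
\end{equation}
The matrix of this linear system is the \emph{rigidity matrix}. The \emph{trivial} flexes $U=PK+\one t^T$, with $K$ skew-symmetric, form the tangent space to $[P]$. The graph is \emph{infinitesimally rigid} at $P$ if it has no other flexes, that is, if the rigidity matrix has rank $m_0$, where we set
\[
m_0=dN-\binom{d+1}{2},\qquad h=(d-1)(N-d-1).
\]
The number $h$ will turn out to measure the cost of smoothness.

Our own designs have the form
\begin{equation}\label{law}
s_{ij}(r,P)=\omega_{ij}(P)+c_{ij}(P)\big(r^2-(r^e_{ij})^2\big),\qquad c_{ij}\geq0 .
\end{equation}
At the desired shape the edge $ij$ is a cable if $\omega_{ij}>0$, a strut if $\omega_{ij}<0$, and a spring at rest if $\omega_{ij}=0$. The \emph{stress matrix} $\Omega$ is the symmetric matrix with $z^T\Omega z=\sum_{i<j}\omega_{ij}(z_i-z_j)^2$. We let $G(P)$ be the graph of pairs with $c_{ij}(P)>0$, and we put
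\[
\beta=2\sum_{i<j}c_{ij}(r^e_{ij})^2 .
\]

\subsection{Smooth selection of few edges}

A sparse graph that works for one shape degenerates at others, so edges must be exchanged as the shape moves. The difficulty is that many exchanges may be in progress at once. The next lemma limits the resulting overhead to one element for each essential parameter. It is stated for matroids. In both of our applications the matroid is a finite family of vectors, and a spanning set is a subfamily with the same linear span.

\begin{lem}\label{lem:select}
Let $Z\subset\R^D$ be open and semialgebraic, and for each $z\in Z$ let $M(z)$ be a matroid of rank $r$ on a fixed finite set $\mathcal E$. Suppose that for each $B\subset\mathcal E$ the set of $z$ at which $B$ is a basis is open and semialgebraic. Let $\Gamma$ be a group of linear automorphisms of $\R^D$ that preserves $Z$, with $M$ constant on its orbits. Let $k\geq 0$ be an integer such that every orbit in $Z$ contains a semialgebraic set of dimension at least $D-k$.

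Then there are open sets $\mathcal O_e\subset Z$, $e\in\mathcal E$, invariant under the orthogonal elements of $\Gamma$, such that for every $z\in Z$ the set $\{e:z\in\mathcal O_e\}$ spans $M(z)$ and has at most $r+k$ elements.
\end{lem}
\pf The proof is given in Appendix~\ref{app:select}.\medskip

Open sets are all that we need, because an open subset of $X$ that is a union of shapes is the positivity set of a nonnegative $C^\infty$ function of the shape. To see this, intersect it with the vector space of centered placements and choose a smooth nonnegative function that is positive exactly on the intersection. Then average over $O(d)$ and compose with centering.

\begin{thm}\label{thm:maps}
There are two $C^\infty$ maps $[P]\mapsto(\omega_{ij},c_{ij})$, defined for all $P\in X$, for which $G(P)$ is infinitesimally rigid at $P$ and contains every pair with $\omega_{ij}\neq0$, and which have the following properties.
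\begin{enumerate}
\item[(a)] (Unstressed map.) $\Omega=0$, and $G(P)$ has at most $m_0+h$ edges. This is $3N-6$ for $d=2$ and $5N-14$ for $d=3$.
\item[(b)] (Stressed map.) The kernel of $\Omega$ is spanned by $\one$ and the columns of $P$, its other $N-d-1$ eigenvalues exceed $\beta$, and $G(P)$ has at most
\[
2N-3+d\binom d2(N-d-1)
\]
edges. This is $4N-9$ for $d=2$ and $11N-39$ for $d=3$.
\end{enumerate}
\end{thm}

\pf (a) We join node $1$ to all other nodes, with $c_{1i}=1$, and set $v_i=p_i-p_1$. Let $Z\subset\R^{d(N-1)}$ consist of all families $(v_2,\ldots,v_N)$ of nonzero vectors that span $\R^d$. After a translation we may assume that a flex has $u_1=0$. The edges at node $1$ then impose $v_i\cdot u_i=0$, which defines a space of dimension $(d-1)(N-1)$. On this space a pair $ij$ with $i,j\geq2$ imposes the vanishing of
\[
f_{ij}(u)=v_i\cdot u_j+v_j\cdot u_i .
\]
Since the $v_i$ span $\R^d$, all the $f_{ij}$ vanish exactly when $u_i=Kv_i$ for one skew-symmetric $K$. Hence the matroid of the $f_{ij}$ has constant rank
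\[
(d-1)(N-1)-\binom d2=m_0-(N-1),
\]
and a spanning set, together with the edges at node $1$, is infinitesimally rigid. Being a basis is expressed by the nonvanishing of some minor of a rigidity matrix, which is an open semialgebraic condition.

Let $\Gamma$ consist of the maps $v_i\mapsto t_iAv_i$ with $t_i>0$ and $A\in GL(d)$. The substitution $u_i\mapsto t_iA^{-T}u_i$ preserves the constraints $v_i\cdot u_i=0$ and multiplies $f_{ij}$ by $t_it_j$, so the matroid is constant on orbits. Choose $d$ of the $v_i$ that form a basis and put $t_i=1$ for these. The image of the family then determines $A$ and the other $t_i$. So each orbit has dimension at least $d^2+N-1-d=d(N-1)-h$. Lemma~\ref{lem:select} applies with $k=h$. We take $c_{ij}$ to be a smooth nonnegative function of the shape that is positive exactly when $(v_2,\ldots,v_N)\in\mathcal O_{ij}$.

(b) For $i\geq3$ let $y_i\in\R^{d-1}$ be the component of $p_i-p_1$ orthogonal to $p_2-p_1$, written in an orthonormal basis. These are the rows of a matrix $Y$ of rank $d-1$, which the shape determines up to right multiplication by $O(d-1)$. Let $Z$ be the set of all $(N-2)\times(d-1)$ matrices of full rank. For $S=\{i_1<\cdots<i_d\}\subset\{3,\ldots,N\}$, let $\mu^S$ be the vector supported on $S$ with entries
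\[
\mu^S_{i_a}=(-1)^a\det Y_{S\setminus\{i_a\}},
\]
where the subscript lists the rows that are kept. By Cramer's rule $\mu^S\in\ker Y^T$. The sets $S$ that contain a fixed row basis of $Y$ already give a basis of this kernel, so the $\mu^S$ form a matroid of rank $N-d-1$. Bases are again detected by nonvanishing minors. The group $GL(d-1)$ acts freely on $Z$, preserves the matroid, and has orbits of codimension $h$. Lemma~\ref{lem:select} therefore gives smooth functions $w_S\geq0$ of the shape, of which at most
\[
N-d-1+h=d(N-d-1)
\]
are positive at any $P$, such that the corresponding $\mu^S$ span $\ker Y^T$.

Let $\mathcal D=\{\lambda\in\R^N:\one^T\lambda=0,\ P^T\lambda=0\}$ be the space of affine dependencies. Deleting the first two coordinates is an isomorphism from $\mathcal D$ to $\ker Y^T$. Indeed, for $\mu\in\ker Y^T$ the vector $\sum_{i\geq3}\mu_i(p_i-p_1)$ is a multiple of $p_2-p_1\neq0$, and this determines $\lambda_2$ and then $\lambda_1$. Let $\lambda^S\in\mathcal D$ correspond to $\mu^S$. It is supported on $\hat S=S\cup\{1,2\}$, and it is nonzero exactly when the nodes in $\hat S$ affinely span $\R^d$. It is locally smooth in $P$ and is determined by the shape up to sign. Define
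\begin{equation}\label{omega}
c_{ij}=\sum_{S:\ i,j\in\hat S}w_S,\qquad
\Omega_0=\sum_Sw_S\lambda^S(\lambda^S)^T,\qquad
\Omega=\kappa\Omega_0,\qquad \kappa=(1+\beta)\tr\Omega_0^+,
\end{equation}
where $+$ denotes the pseudo-inverse. The matrix $\Omega_0$ is positive semi-definite with range $\mathcal D$. Its rank is constant, so $\Omega_0^+$ and $\Omega$ are smooth. Its positive eigenvalues are at least $1/\tr\Omega_0^+$, so those of $\Omega$ exceed $\beta$. Since $\Omega\one=0$, it is the stress matrix of $\omega_{ij}=-\Omega_{ij}$, and $\omega_{ij}=0$ when $c_{ij}=0$. At most $2N-3$ edges meet $\{1,2\}$, and each selected $S$ adds at most $\binom d2$ others. This gives the stated count.

Finally let $U$ be a flex of $G(P)$. If $w_S>0$ and $\lambda^S\neq0$, then $\hat S$ is a clique on affinely spanning nodes, so $U$ agrees on $\hat S$ with a trivial flex. In particular $U^T\lambda^S=0$. These $\lambda^S$ span $\mathcal D$, so $u_i$ is an affine function of $p_i$. This affine function agrees with a trivial flex on an affinely spanning set, and hence $U$ is trivial. \epf

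\subsection{Example}

In the plane the unstressed map can be written in closed form. The formula rests on the staircase pattern familiar from transportation problems with Monge costs. For $j\geq3$ let $\sigma_j$ be the squared sine of the angle between $p_j-p_1$ and $p_2-p_1$. These numbers are not all zero. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. For $3\leq i,j\leq N$ put
\[
a_{ij}=2^{-(i-j)^2}\sigma_j,\qquad w_{ij}=\prod_{l=3}^N\chi(2a_{ij}-a_{il}).
\]
Set $c_{1i}=1$ for $i\geq2$, $c_{2i}=w_{ii}$ for $i\geq 3$, and $c_{ij}=w_{ij}+w_{ji}$ for $3\leq i<j$.

Say that $i$ \emph{selects} $j$ if $w_{ij}>0$, that is, if $a_{ij}>\frac12\max_la_{il}$. Every $i\geq3$ selects some $j$. Suppose that $i$ selects $j$ and $i'$ selects $j'$, with $i<i'$ and $j>j'$. Then
\[
\frac14<\frac{a_{ij}a_{i'j'}}{a_{ij'}a_{i'j}}=2^{-2(i'-i)(j-j')}\leq\frac14,
\]
which is impossible. So the selected pairs form a monotone chain in a square grid of side $N-2$, and there are at most $2N-5$ of them. With the edges at node $1$ this makes at most $3N-6$.

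If $i$ selects itself then $\sigma_i>0$, so $p_1,p_2,p_i$ are not collinear. If $i$ selects $j\neq i$ then $\sigma_j/2\geq a_{ij}>\sigma_i/2$, so $\sigma_j>\sigma_i$ and $p_1,p_j,p_i$ are not collinear. Start from the edge $12$ and add the nodes in order of decreasing $\sigma_i$. Each is attached to earlier nodes by two non-parallel edges, so the graph is infinitesimally rigid.

For the five nodes $(2,2),(3,1),(4,2),(3,5),(1,4)$ considered in \cite{NL} we find $(\sigma_3,\sigma_4,\sigma_5)=(\frac12,\frac45,\frac1{10})$. Node $3$ selects $3$ and $4$, while nodes $4$ and $5$ select $4$. The edges are $12,13,14,15,23,24,34,45$. One exchange, between $23$ and $34$, is in progress at this shape.

\section{Stability Analysis}\label{sec:stab}

Fix $P\in X$ and write $e_{ij}=r_{ij}^2-(r^e_{ij})^2$. With the law (\ref{law}), the system (\ref{eom}) is $\ddot Q=-\nu\dot Q-\nabla V(Q)$, where
\[
V(Q)=\frac12\tr(Q^T\Omega Q)+\frac14\sum_{i<j}c_{ij}e_{ij}^2 .
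\]
This is a polynomial, so the dynamics are defined at every placement. Let $\widetilde\Omega(Q)$ be the stress matrix of the numbers $\omega_{ij}+c_{ij}e_{ij}$. Then $\nabla V(Q)=\widetilde\Omega(Q)Q$ and
\begin{equation}\label{hess}
\delta^2V(Q)[U,U]=\tr\big(U^T\widetilde\Omega(Q)U\big)+2\sum_{i<j}c_{ij}\big((q_i-q_j)\cdot(u_i-u_j)\big)^2 .
\end{equation}

The following lemma combines Connelly's energy argument \cite{Con} with the rank-deficiency argument of low-rank semi-definite optimization \cite{JBAS}, which is used for distance geometry in \cite{CMRB}. The bound $\beta$ is what makes one of the two apply at every critical point.

\begin{lem}\label{lem:crit}
For the stressed map, $\delta^2V$ has a negative eigenvalue at every critical point of $V$ outside $[P]$.
\end{lem}
\pf The proof is given in Appendix~\ref{app:crit}.

\begin{thm}\label{thm:local}
Both maps of Theorem~\ref{thm:maps} give stabilizing designs, for every $\nu>0$. In particular $m_d(N)\leq m_0+h$.
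\end{thm}

\pf On $[P]$ we have $\widetilde\Omega=\Omega$, $V=0$ and $\nabla V=0$. Both terms of (\ref{hess}) are nonnegative there. By infinitesimal rigidity the second is positive for nonzero $U$ normal to $[P]$. For $Q$ near $[P]$ let $U$ be $Q$ minus its nearest point in $[P]$. By Taylor's theorem there are $a,b>0$ such that, in a tubular neighborhood of $[P]$,
\[
a\|U\|^2\leq V\leq b\|U\|^2,\qquad \langle U,\nabla V\rangle\geq a\|U\|^2,\qquad \|\dot U\|\leq b\|\dot Q\| .
\]
The constants and the width of the neighborhood are uniform along $[P]$ by symmetry. The function $\mathcal L=\frac12\|\dot Q\|^2+V+\epsilon\langle U,\dot Q\rangle$ satisfies
\[
\dot{\mathcal L}\leq-(\nu-\epsilon b)\|\dot Q\|^2-\epsilon a\|U\|^2+\epsilon\nu\|U\|\,\|\dot Q\| .
\]
For small $\epsilon>0$, $\mathcal L$ is comparable to $\|U\|^2+\|\dot Q\|^2$ and the right side is at most a negative multiple of $\mathcal L$. \epf

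Theorem~\ref{thm:local} also holds, on the same edges, with the linear springs used in \cite{NL}. Take $s_{ij}=\omega_{ij}+Cc_{ij}(1-r^e_{ij}/r)$, where $C=1$ for the unstressed map and $C=1+\kappa\sum_S\|\lambda^S\|^2$ for the stressed one. By (\ref{omega}), $|\omega_{ij}|<Cc_{ij}$ on every edge, so the spring constants $\omega_{ij}+Cc_{ij}$ and the rest lengths are positive. At $[P]$ the second variation is (\ref{hess}) with $2c_{ij}$ replaced by $Cc_{ij}/(r^e_{ij})^2$, and the proof is unchanged. The next theorem uses the law (\ref{law}).

\begin{thm}\label{thm:global}
For the stressed map, every $P\in X$ and every $\nu>0$, each solution of (\ref{eom}), (\ref{law}) converges to an equilibrium. The limit lies in $[P]\times\{0\}$ for all initial states outside a set of Lebesgue measure zero.
\end{thm}

\pf The centroid $\bar q$ obeys $\ddot{\bar q}=-\nu\dot{\bar q}$ and so converges. The energy $\frac12\|\dot Q\|^2+V$ does not increase, which bounds the velocities and the edge lengths. The graph $G(P)$ is connected, since otherwise translating one component toward a node of another would be a nontrivial flex. Hence every solution is bounded. A bounded solution of $\ddot Q+\nu\dot Q+\nabla V(Q)=0$ with $V$ real analytic converges to an equilibrium \cite{HJ}.

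At an equilibrium outside $[P]\times\{0\}$, Lemma~\ref{lem:crit} gives an eigenvalue $\mu<0$ of $\delta^2V$. The positive root of $s^2+\nu s+\mu$ is then an eigenvalue of the linearization. We apply the center-stable manifold theorem \cite[Theorem III.7]{Shub} to the time-one map. It gives a neighborhood of the equilibrium such that all points whose forward iterates stay in it lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover the undesired equilibria. A solution that converges to an undesired equilibrium therefore lies, at some integer time, on one of countably many null sets. The time-one map is a local diffeomorphism, so the preimages of these sets under its iterates are null. \epf

\section{Lower Bounds on the Number of Edges}\label{sec:lower}

We now consider arbitrary designs, not only those of the form (\ref{law}). At an individual shape, prestress can stabilize a graph that is not infinitesimally rigid. The first lemma shows that a differentiable design cannot lower its largest edge count in this way.

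\begin{lem}\label{lem:weights}
For every stabilizing design there are continuous functions $w_{ij}\geq0$ of the shape with the following property. For each $P\in X$ the graph $\{ij:w_{ij}(P)>0\}$ is infinitesimally rigid at $P$, and there is a $P'\in X$ at which all its pairs are edges of the design. If the $s_{ij}$ are allowed to depend on $P$ itself, the same holds with continuous functions $w_{ij}$ on $X$.
\end{lem}
\pf The proof is given in Appendix~\ref{app:weights}.\medskip

The second lemma collects the topology that we need. Put $n=N-2$, and let $\gamma$ be the tautological bundle over the Grassmannian $\mathrm{Gr}_{d-1}(\R^n)$, a manifold of dimension $h$. We write $n\gamma$ for the sum of $n$ copies of $\gamma$.

\begin{lem}\label{lem:bundle}
Let $\eta$ be a real vector bundle of rank $k$ over $\mathrm{Gr}_{d-1}(\R^n)$ such that $\eta\oplus n\gamma$ is stably isomorphic to $\Lambda^2\gamma$.
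\begin{enumerate}
\item[(a)] If $N=2^a+d+1$ for an integer $a$ with $2^a\geq d-1$, then $k\geq h-\binom d2$.
\item[(b)] If $d=2$, then $k\geq h-6\log_2N$.
\item[(c)] If $d=3$, then $k\geq h-3-2\log_2N$.
\end{enumerate}
\end{lem}
\pf The proof is given in Appendix~\ref{app:bundle}.

\begin{thm}\label{thm:lower}
For all $N\geq4$ and all $N\geq5$, respectively,
\begin{align*}
3N-6-6\log_2N&\leq m_2(N)\leq 3N-6,\\
5N-17-2\log_2N&\leq m_3(N)\leq 5N-14 .
\end{align*}
For every $d\geq2$ and every $N=2^a+d+1$ with $2^a\geq d-1$,
\[
m_0+h-\binom d2\leq m_d(N)\leq m_0+h .
\]
In particular $\limsup_{N\to\infty}m_d(N)/N=2d-1$.
\end{thm}

\pf The upper bounds are in Theorem~\ref{thm:local}. Take a stabilizing design whose largest number of edges is $m$, and let $w_{ij}$ be given by Lemma~\ref{lem:weights}. At most $m$ of these weights are positive at any $P$.

Fix $x\in\R^N$ with distinct entries and $\one^Tx=0$, and let $W=\{\one,x\}^\perp\cong\R^n$. If $Y$ is an $N\times(d-1)$ matrix with orthonormal columns in $W$, then $P=(x,Y)$ lies in $X$. Its shape depends only on the column space of $Y$, which is a point of $\mathrm{Gr}_{d-1}(W)$. Let $E_Y$ be the space of matrices $U=(u,\bar U)$ such that $\one^Tu=0$, the columns of $\bar U$ lie in $W$, and $Y^T\bar U$ is symmetric. Its dimension is
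\[
N-1+n(d-1)-\binom{d-1}2=m_0 .
\]
It contains no nonzero trivial flex. Indeed, a trivial flex with centered columns has the form $(-Yb,\ xb^T+YK)$ with $K$ skew-symmetric, and the two conditions on $\bar U$ force $b=0$ and $K=0$.

Identifying $(Y,u,\bar U)$ with $(YO,u,\bar UO)$ for $O\in O(d-1)$ makes the spaces $E_Y$ into a vector bundle $E$ over the Grassmannian. If we drop the symmetry condition, we add the complementary space of all $(0,YK)$ with $K$ skew-symmetric. Hence
\begin{equation}\label{split}
E\oplus\Lambda^2\gamma\cong\R^{N-1}\oplus\mathrm{Hom}(\gamma,W)\cong\R^{N-1}\oplus n\gamma .
\end{equation}

Let $L$ be an $m\times\binom N2$ Vandermonde matrix with distinct nodes, so that any $m$ of its columns are independent. Consider the linear map
\[
E_Y\to\R^m,\qquad U\mapsto L\,\Big(w_{ij}(P)\,(p_i-p_j)\cdot(u_i-u_j)\Big)_{i<j}.
\]
For $U\neq0$ the vector in parentheses is nonzero by infinitesimal rigidity, and it has at most $m$ nonzero entries. So the map is injective. It is continuous in $Y$ and respects the identifications. It therefore embeds $E$ in the trivial bundle of rank $m$. The orthogonal complement $\eta$ has rank $m-m_0$. Adding $\eta$ to both sides of (\ref{split}) shows that $\eta\oplus n\gamma$ is stably isomorphic to $\Lambda^2\gamma$. Lemma~\ref{lem:bundle} now gives the three lower bounds. \epf

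Our constructions have nodes of high degree, and the proof above uses the symmetry of the design. The next theorem shows that high degree is unavoidable, and that in the plane the cost of smoothness remains linear in $N$ without any symmetry.

\begin{thm}\label{thm:nosym}
Consider a stabilizing design in which the $s_{ij}$ may depend on the placement $P$ and not only on its shape.
\begin{enumerate}
\item[(a)] For each node $i$ there is a $P\in X$ at which $i$ is joined to all other nodes.
\item[(b)] If $d=2$, there is a $P\in X$ at which the design has at least $7(N-2)/3$ edges.
\end{enumerate}
\end{thm}

\pf Let $W\subset\R^N$ be the orthogonal complement of the vectors $(j^a)_{j=1}^N$, $0\leq a\leq d-1$. For a unit vector $y\in W$, let $P(y)\in X$ have rows $p_j=(j,\ldots,j^{d-1},y_j)$, and evaluate the weights of Lemma~\ref{lem:weights} at $P(y)$. We use two facts.

First, if $f$ is a continuous map from the unit sphere of $W$ to $W$ with $y\cdot f(y)>0$, then $f/\|f\|$ is homotopic to the identity and hence onto. Second, the edge directions at any node of an infinitesimally rigid graph span $\R^d$. Otherwise some nonzero flex moves that node alone, whereas a trivial flex that fixes the other nodes vanishes on a hyperplane and so is zero.

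(a) The matrix $A=\sum_jw_{ij}(p_j-p_i)(p_j-p_i)^T$ is invertible. Let $\xi=A^{-1}(0,\ldots,0,1)^T$ and
\[
f(y)=\sum_{j\neq i}w_{ij}\big((p_j-p_i)\cdot\xi\big)(\mathbf e_j-\mathbf e_i),
\]
where $\mathbf e_j$ is the standard basis of $\R^N$. Then $\one^Tf=0$ and $P^Tf=A\xi$, so $f(y)\in W$ and $y\cdot f(y)=1$. No $\mathbf e_j$ is orthogonal to $W$, since a nonzero polynomial of degree less than $d$ cannot have $N-1$ roots. Thus $W$ contains a vector with no zero entry, and some $f(y)$ is a positive multiple of it. At this $y$ we have $w_{ij}>0$ for all $j\neq i$, and Lemma~\ref{lem:weights} gives the claim.

(b) Let $m$ be the largest number of edges. We may assume $m<5N/2$. Each graph $G$ with at most $m$ edges then has a node of degree at most $4$, and we fix one. The $y\in W$ for which this node and its neighbors are collinear form a subspace of codimension at most $3$. Let $\Pi_G$ be the orthogonal projection of $W$ onto the orthogonal complement of that subspace. If $G$ is infinitesimally rigid at $P(y)$, then $y\cdot\Pi_Gy>0$.

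Let $\Delta_G(y)$ be the sum of the squared $m_0\times m_0$ minors of the rigidity matrix of $G$. Summing over graphs with between $m_0$ and $m$ edges, put
\[
\theta_G=\Delta_G\cdot\max\Big(0,\ \min_{ij\in G}w_{ij}-\max_{ij\notin G}w_{ij}\Big),\qquad f(y)=\sum_G\theta_G(y)\Pi_Gy ,
\]
where an empty maximum is zero. The graphs with $\theta_G(y)>0$ are nested, so there are at most $m-m_0+1$ of them. They are infinitesimally rigid and include $\{ij:w_{ij}>0\}$, so $y\cdot f(y)>0$. Thus $f$ attains every direction in $W$, while its values lie in finitely many subspaces of dimension at most $3(m-m_0+1)$. Therefore $3(m-2N+4)\geq N-2$. \epf

\section{Change of Shape}\label{sec:change}

In \cite{NL} a moving target shape is followed approximately, provided that it moves slowly. Our graphs are infinitesimally rigid at every shape, so they can transmit any load with zero net force and torque. This allows exact tracking at any speed with no additional links.

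\subsection{Control law along a path}

The complement of $X$ is an algebraic set of codimension at least $2$, so $X$ is path connected. Given two shapes and a time $\tau>0$, join them by any smooth path $P(t)$ in $X$ that is constant near $t=0$ and for $t\geq\tau$.

We first choose convenient representatives of the shapes along the path. Center $P(t)$, and let $J=P^TP$, which is positive definite. Let $K(t)$ be the unique solution of $JK+KJ=\dot P^TP-P^T\dot P$, which is skew-symmetric. Replace $P$ by $PO$, where $\dot O=KO$ and $O(0)=I$. After this change $P^T\dot P$ is symmetric, and by differentiation so is $P^T\ddot P$. Hence $F=\ddot P+\nu\dot P$ is orthogonal to all trivial flexes.

With the coefficients of the stressed map at $P(t)$, define a symmetric operator $\mathcal A(t)$ on $N\times d$ matrices by
\[
(\mathcal AU)_i=\sum_jc_{ij}\big((p_i-p_j)\cdot(u_i-u_j)\big)(p_i-p_j).
\]
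Its kernel is the space of trivial flexes. So $U=\mathcal A^+F$ is smooth in $t$ and satisfies $\mathcal AU=F$. We use the control law
\begin{equation}\label{track}
\ddot q_i=-\nu\dot q_i-\sum_j\Big(s_{ij}(r_{ij},P(t))-c_{ij}\,(p_i-p_j)\cdot(u_i-u_j)\Big)(q_i-q_j),
\end{equation}
with $s_{ij}$ as in (\ref{law}). It is smooth in $t$, and at time $t$ it involves only the edges of $G(P(t))$.

\subsection{Tracking and convergence}

\begin{thm}
The path $Q(t)=P(t)$ is a solution of (\ref{track}), and no two vehicles collide along it. There is a constant $C$, depending on the path, such that a solution starting at a sufficiently small distance $\delta$ from $(P(0),0)$ stays within $C\delta$ of $(P(t),\dot P(t))$ on $[0,\tau]$ and then converges exponentially to $[P(\tau)]\times\{0\}$. Almost every solution converges to $[P(\tau)]\times\{0\}$.
\end{thm}

\pf At $Q=P(t)$ the terms $s_{ij}$ exert no net force and the remaining terms exert $\mathcal AU=F$. So $P(t)$ is a solution, and it stays in $X$. The second claim follows from smooth dependence on initial conditions and from Theorem~\ref{thm:local}, since $F=0$ for $t\geq\tau$.

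For the last claim we check that all solutions exist on $[0,\tau]$. The centroid decouples, so assume that $Q$ is centered. By connectedness of the graphs and compactness of $[0,\tau]$, we have $V_4:=\frac14\sum_{i<j} c_{ij}r_{ij}^4\geq a\|Q\|^4$ for some $a>0$. The interaction force is $-\nabla V_4$ plus a term linear in $Q$ with bounded coefficients. Hence $\mathcal H=\frac12\|\dot Q\|^2+V_4$ satisfies $\dot{\mathcal H}\leq b(1+\mathcal H)$ for some $b$, which excludes blow-up. The flow from time $0$ to time $\tau$ is a local diffeomorphism. It therefore pulls the exceptional set of Theorem~\ref{thm:global} back to a null set. \epf

\section{Final Remarks}\label{sec:final}

We have shown that a smooth map from shapes to tensegrities can have a number of edges linear in $N$, in every dimension $d\geq 2$, while giving almost global convergence to the desired shape up to reflection. For local exponential stability the least possible number of edges is asymptotic to $3N$ in the plane and to $5N$ in space.

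Some gaps remain. We do not know whether $m_2(N)=3N-6$ for all $N$, although Theorem~\ref{thm:lower} leaves a gap of only one edge when $N-3$ is a power of two. For planar designs with almost global convergence the optimal coefficient of $N$ lies between $3$ and $4$, and for $d\geq3$ our stressed map is probably far from optimal. For planar designs that may treat mirror images differently, the coefficient for local stability lies between $7/3$ and $3$.

Apart from the planar formula of Section~2.3, our maps come from a topological construction, and we have not given an efficient algorithm for evaluating them. The gain $\kappa$ and the rate of convergence are not claimed to be uniform over all shapes. Collision avoidance away from the planned path is also left for future study.

\appendix

\section{APPENDIX}\label{app:select}

Here we prove Lemma~\ref{lem:select}. The principle, as in Michael's finite-dimensional selection theorem \cite{Mic}, is that $(k-1)$-connected sets of choices admit a continuous selection over a $k$-dimensional base. We write $|\mathcal F|$ for the order complex of a finite poset $\mathcal F$, whose simplices are the chains of $\mathcal F$.

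\paragraph{Small spanning sets.} For a matroid $M$ of rank $r$ on $\mathcal E$, let $\mathcal F_j(M)$ be the poset of spanning sets with at most $r+j$ elements. We claim that $|\mathcal F_k(M)|$ is $(k-1)$-connected, which for $k=0$ means nonempty.

The complex $|\mathcal F_{j+1}|$ is obtained from $|\mathcal F_j|$ by adding, for each spanning set $G$ of size $r+j+1$, a cone over the order complex of the proper spanning subsets of $G$. The complements in $G$ of these subsets are the nonempty independent sets of the dual of the restriction of $M$ to $G$, a matroid of rank $j+1$. The independence complex of a matroid of rank $j+1$ is homotopy equivalent to a possibly empty wedge of $j$-spheres \cite{Bj}. So, up to homotopy, the step from $j$ to $j+1$ attaches cells of dimension $j+1$. For $j\geq k$ this does not change $\pi_i$ for $i\leq k-1$. For large $j$ the poset has the greatest element $\mathcal E$, and its order complex is contractible. This proves the claim.

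\paragraph{A filtration of $Z$.} Let $Z_0=Z$, and let $Z_{j+1}$ be the set of points of $Z_j$ at which the restriction of the map $z\mapsto M(z)$ to $Z_j$ is not locally constant. Equivalently, $Z_{j+1}$ is the intersection of $Z_j$ with the union of the sets $\overline A\setminus A$, where $A$ runs over the finitely many level sets of $M$ on $Z_j$. By induction each $Z_j$ is closed in $Z$, semialgebraic and $\Gamma$-invariant. For a nonempty semialgebraic set, $\dim(\overline A\setminus A)<\dim A$ \cite[Proposition 2.8.13]{BCR}. So if $Z_{k+1}$ were nonempty it would have dimension less than $D-k$, and yet contain an orbit. Hence $Z_{k+1}=\emptyset$.

Call the nonempty level sets of $M$ on the sets $Z_j\setminus Z_{j+1}$ \emph{pieces}. A piece $\sigma$ has an index $j_\sigma$ and a matroid $M_\sigma$. Write $\sigma<\tau$ if $j_\sigma>j_\tau$ and every basis of $M_\sigma$ is a basis of $M_\tau$. This defines a finite poset $\mathcal P$ with $\dim|\mathcal P|\leq k$.

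Suppose that a point $z\in\sigma$ lies in the closure of a different piece $\tau$. Since $Z_{j_\tau}$ is closed in $Z$, we have $j_\sigma\geq j_\tau$. Equality is impossible, because $M$ is locally constant on $Z_{j_\sigma}$ at $z$. Bases of $M(z)$ remain bases near $z$, so $\sigma<\tau$.

Let $\mathcal U_\sigma$ be the set of $z\in Z$ such that every basis of $M_\sigma$ is a basis of $M(z)$ and
\[
\dist(z,\sigma)<\dist(z,\tau)\quad\mbox{for every piece $\tau$ incomparable with $\sigma$.}
\]
This set is open, and by the previous paragraph it contains $\sigma$. Incomparable pieces have disjoint sets $\mathcal U_\sigma$. Normalize the functions $\min\{1,\dist(z,\R^D\setminus\mathcal U_\sigma)\}$ to have sum one. They are then the barycentric coordinates of a continuous map $\psi:Z\to|\mathcal P|$, which is invariant under the orthogonal elements of $\Gamma$.

\paragraph{The selection.} Let $\mathcal F$ be the poset of all subsets of $\mathcal E$ with at most $r+k$ elements. We build a continuous map $g:|\mathcal P|\to|\mathcal F|$ that sends each simplex with greatest vertex $\sigma$ into $|\mathcal F_k(M_\sigma)|$, by induction on the dimension of the simplex. If $\sigma'<\sigma$ then $\mathcal F_k(M_{\sigma'})\subset\mathcal F_k(M_\sigma)$, so the boundary of the simplex has already been sent into $|\mathcal F_k(M_\sigma)|$. That complex is $(k-1)$-connected and the simplex has dimension at most $k$, so the map extends.

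Let $\mathcal O_e$ be the set of $z$ such that $g(\psi(z))$ has a positive barycentric coordinate at some set containing $e$. It is open and has the required invariance. Fix $z$, and let $\sigma$ be the greatest piece with $z\in\mathcal U_\sigma$. Then $g(\psi(z))\in|\mathcal F_k(M_\sigma)|$, and $\{e:z\in\mathcal O_e\}$ is the largest set in the chain that carries this point. It has at most $r+k$ elements and contains a basis of $M_\sigma$, which is a basis of $M(z)$. \epf

\section{APPENDIX}\label{app:crit}

Here we prove Lemma~\ref{lem:crit}. Let $Q$ be a critical point at which $\delta^2V$ is positive semi-definite, and write $\widetilde\Omega=\widetilde\Omega(Q)$. We must show that $Q\in[P]$.

Since $e_{ij}\geq-(r^e_{ij})^2$ and $(z_i-z_j)^2\leq2\|z\|^2$, we have $z^T\widetilde\Omega z\geq z^T\Omega z-\beta\|z\|^2$ for all $z\in\R^N$. So $\widetilde\Omega$ has at least $N-d-1$ positive eigenvalues. Its kernel contains $\one$ and the columns of $Q$. If the nodes of $Q$ affinely span $\R^d$, this accounts for all $N$ eigenvalues, and $\widetilde\Omega$ is positive semi-definite. If they do not, take a unit vector $a$ orthogonal to all $q_i-q_j$ and put $U=za^T$ in (\ref{hess}). This gives $z^T\widetilde\Omega z\geq0$ for all $z$, so $\widetilde\Omega$ is again positive semi-definite.

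Using $\widetilde\Omega Q=0$ and $\Omega P=0$, we obtain
\[
0\leq\tr(P^T\widetilde\Omega P)-\tr(Q^T\widetilde\Omega Q)=-\sum_{i<j}(\omega_{ij}+c_{ij}e_{ij})e_{ij}=-\tr(Q^T\Omega Q)-\sum_{i<j}c_{ij}e_{ij}^2 .
\]
Hence $\Omega Q=0$, so that $Q=PA+\one t^T$ for some $A$ and $t$, and $e_{ij}=0$ on every edge. The latter says that $P(AA^T-I)$ is a flex of $G(P)$. This flex is trivial, so the symmetric matrix $AA^T-I$ is also skew-symmetric. Thus $A\in O(d)$. \epf

\section{APPENDIX}\label{app:weights}

Here we prove Lemma~\ref{lem:weights}. Let $\Phi(Q,P)$ be the matrix with rows $\sum_js_{ij}(r_{ij},P)(q_i-q_j)$, and let $H$ be its derivative with respect to $Q$ at $Q=P$. The kernel of $H$ contains the trivial flexes. Suppose that it also contained some $U\neq0$ orthogonal to them. For any fixed time $T$, the solution starting at $(P+\epsilon U,0)$ would be at $(P+\epsilon U,0)+o(\epsilon)$ at time $T$. The ratio of its distances from $[P]\times\{0\}$ at times $T$ and $0$ would tend to $1$ as $\epsilon\to0$. For large $T$ this contradicts exponential stability. So $H$ has rank $m_0$.

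Define the linear functional
\[
T_{ij}(U)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}s_{ij}(r^e_{ij},P+\epsilon U),
\]
where the first argument is held at its value for $P$. Set $w_{ij}(P)=\|T_{ij}\|^2$. This is continuous in $P$, and it depends only on the shape if the $s_{ij}$ do. Differentiating the identity $\Phi(P,P)=0$ gives
\[
(HU)_i=-\sum_jT_{ij}(U)(p_i-p_j).
\]
So the range of $H$ lies in the span of those rows of the rigidity matrix for which $w_{ij}>0$. These rows therefore have rank $m_0$, which is infinitesimal rigidity.

Finally, choose $U$ outside the kernels of the finitely many nonzero $T_{ij}$. For each such pair the function $\epsilon\mapsto s_{ij}(r^e_{ij},P+\epsilon U)$ has nonzero derivative at $0$, so it is nonzero for all small $\epsilon\neq0$. All these pairs are then edges at $P'=P+\epsilon U$. \epf

\section{APPENDIX}\label{app:bundle}

Here we prove Lemma~\ref{lem:bundle}. We write $\alpha(a)$ for the number of ones in the binary expansion of $a$.

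\paragraph{Part (a).} Put $\rho=d-1$, so that $n=2^a+\rho\leq2^{a+1}$ and $h=\rho2^a$. Pull back to the flag bundle of $\gamma$, which is injective on cohomology modulo $2$. The total Stiefel--Whitney class becomes $\mathsf w(\gamma)=\prod_{i=1}^\rho(1+t_i)$. Each $t_i$ is pulled back from $\R P^{n-1}$, so $t_i^n=0$ and $(1+t_i)^{2^{a+1}}=1$. With $e=2^{a+1}-n=2^a-\rho$ we get
\[
\mathsf w(\eta)=\mathsf w(\Lambda^2\gamma)\,\mathsf w(\gamma)^{-n}=\prod_{i<j}(1+t_i+t_j)\prod_i(1+t_i)^e .
\]
The term of highest degree is $\prod_{i<j}(t_i+t_j)\prod_it_i^e$. By the bialternant formula this is the Schur polynomial of the partition $(e+\rho-1,\ldots,e+1,e)$. The Schur polynomials of partitions with at most $\rho$ parts, each at most $n-\rho$, form the Schubert basis of $H^*(\mathrm{Gr}_\rho(\R^n);\mathbb Z/2)$. Since $e+\rho-1=2^a-1\leq n-\rho$, our term is nonzero. Therefore
\[
k\geq\rho e+\binom\rho2=h-\binom d2 .
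\]

\paragraph{Part (b).} The base is $\R P^h$ with $h=n-1$, and we may assume $h\geq2$. Here $\Lambda^2\gamma=0$ and $n\gamma$ is stably the tangent bundle, so $\eta$ is a stable normal bundle. We use two theorems. By Hirsch \cite{Hir}, a closed $h$-manifold with a stable normal bundle of rank $k'\geq1$ immerses in $\R^{h+k'}$. By Davis \cite{Dav}, $\R P^{2(a+\alpha(a)-1)}$ does not immerse in $\R^{4a-2\alpha(a)}$ for any $a\geq1$.

Let $b=\lfloor\log_2h\rfloor$ and $a=\lfloor h/2\rfloor-b+1$. Then $1\leq a<2^b$, so $\alpha(a)\leq b$ and $2(a+\alpha(a)-1)\leq h$. Taking $k'=k+1$ and restricting the immersion to a projective subspace, we find
\[
h+k+1>4a-2\alpha(a)\geq2h+2-6b .
\]
Hence $k\geq h-6\log_2N$.

\paragraph{Part (c).} We follow the integrality method of Atiyah and Hirzebruch \cite{AH}. Pull back to the Grassmannian of oriented planes. Sending the plane with oriented orthonormal basis $y,y'$ to $[y+iy']$ identifies it with a smooth quadric $\mathcal Q\subset\mathbb CP^{n-1}$ of complex dimension $\ell=n-2=h/2\geq1$. The bundle $\gamma$ becomes the real bundle underlying $\mathcal O(-1)$, and $\Lambda^2\gamma$ becomes trivial. Put $\zeta=c_1(\mathcal O(-1))$ and $z=1-e^\zeta$.

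Add a trivial line to $\eta$ if necessary, so that its rank is an even number $2b\leq k+1$. As a stable inverse of $n\mathcal O(-1)$, it has a $\mathrm{Spin}^c$ structure with determinant class $-n\zeta$. The associated complex spinor bundle $\mathcal S$ has Chern character $e^{-n\zeta/2}\prod_{i=1}^b2\cosh(x_i/2)$, where the $x_i$ are the Pontryagin roots \cite{LM}. The class $\prod\cosh(x_i/2)$ is stable and multiplicative, so
\[
\operatorname{ch}\mathcal S=2^b\big(e^{\zeta/2}\cosh(\zeta/2)\big)^{-n}=2^b(1-z/2)^{-n}=2^b\sum_{j\geq0}\binom{n+j-1}{j}2^{-j}z^j .
\]
For every complex vector bundle $\xi$ on a compact complex manifold, the integral of $\operatorname{ch}(\xi)$ times the Todd class is an integer \cite{LM}. By the Riemann--Roch theorem, $\int_{\mathcal Q}z^j\operatorname{td}\mathcal Q$ is the holomorphic Euler characteristic of a general linear section of $\mathcal Q$ of codimension $j$. That section is a quadric of dimension $\ell-j$, so the value is $1$ for $j<\ell$, $2$ for $j=\ell$ and $0$ for $j>\ell$. Consequently $\int z^j(1-z)\operatorname{td}\mathcal Q$ equals $-1$ for $j=\ell-1$, equals $2$ for $j=\ell$, and vanishes otherwise.

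Taking $\xi=\mathcal S\otimes\mathcal O(-1)$ and using $n=\ell+2$, we conclude that
\[
2^{b+1-\ell}\left[\binom{2\ell+1}{\ell}-\binom{2\ell}{\ell-1}\right]=2^{b+1-\ell}\binom{2\ell}{\ell}
\]
is an integer. The exponent of $2$ in $\binom{2\ell}\ell$ is $\alpha(\ell)$, so $b\geq\ell-1-\alpha(\ell)$. Therefore
\[
k\geq2b-1\geq h-3-2\alpha(\ell)\geq h-3-2\log_2N .\quad\square
\]

\end{document}
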